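# Sharp Capacity Limits of Internally Stable Admissibility-Preserving Control with Demand-Affine Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Admissibility-preserving control under a joint capacity constraint makes the tracking error converge, but it guarantees only boundedness in the redundant input directions. This paper determines how much capacity must be given up if those directions are also to be stable. We consider smooth allocators whose only state is the input and whose input rate is a linear function of the demanded rate plus a bounded drift. This is the structure of the anisotropic law of Kumar, Gopikannan, Kumar and Sinha. One allocator must serve every tracking task that is strictly feasible in a prescribed convex set, whatever its speed and effectiveness matrix. With two or more spare actuators, such an allocator can be both admissibility-preserving and internally stable if and only if an ellipsoid fits between the prescribed set and the admissible set. Otherwise, each admissibility-preserving allocator has exactly tracked periodic tasks along which input perturbations grow at a rate proportional to the frequency. The usable fraction of a symmetric box with $m$ channels is therefore exactly $1/\sqrt m$. A closed-form gain attains the bound with bounded commands and exponentially convergent inputs. With one spare actuator, every fraction below one is usable. An example shows that the original law can be internally unstable even when its compatibility condition holds.

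## I. Introduction

A vehicle with more actuators than controlled outputs can produce the same force in many ways. When the inputs are generated by a dynamic realization, the division of effort among the actuators is a state of the closed loop, and the tracking error does not reveal it. If this state is unstable, two nearly identical vehicles can follow the same trajectory while loading their actuators differently. It is therefore natural to ask whether a controller can protect a shared capacity and also keep the division of effort stable.

The admissibility-preserving input realization was introduced for one actuator in [2], where no redundant direction exists. The authors in [1] extended it to joint constraints through an anisotropic gain (AJ-APIR) and a gain-weighted minimum-energy command. Under a compatibility condition, they proved that the tracking errors decay exponentially and that all signals are bounded. For the $m-1$ redundant input directions, boundedness is the only conclusion. Two improvements suggest themselves: to replace compatibility by feasibility, and to replace boundedness by stability.

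Related questions arise in control allocation [3]–[5]. It is known from [3] that a single constant generalized inverse generally cannot reach all attainable moments. That obstruction concerns static linear maps, and it does not apply to an inverse that depends on the input and acts on rates. Rate-level inverses have been studied mainly in robotics, where they can drift under cyclic tasks [6] and where repeatability is characterized by an involutivity condition [7], [8]. The authors in [9] recently proved exact repeatability of minimum-norm rate allocation within each orthant for signed-quadratic actuation. These works treat a fixed actuation map. In [1] the effectiveness varies with the plant state, so the redundant directions themselves move.

Contraction analysis [10] provides a second point of comparison. A standard way to make a metric insensitive to the input is to require that the input fields preserve it [11]. The authors in [12] showed that a metric which certifies contraction for all additive inputs must be constant. Such results constrain a given certificate. To our knowledge, no earlier work bounds the capacity available to a whole class of rate-level allocators from the absence of unstable motions alone.

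This paper gives an exact bound for *demand-affine* allocators, defined in Section II, when one allocator must serve all feasible tasks. The contributions are the following.

- With at least two spare actuators, internal stability forces the allocator to be a weighted pseudoinverse whose weight is a quadratic polynomial of a special form. Every other allocator in the class is unstable at a rate proportional to the task frequency.
- If admissibility is also required, the weight must be that of an ellipsoid inside the admissible set. The ellipsoidal gain, used in the realization of [1], achieves both properties for all tasks strictly feasible in that ellipsoid.
- With one spare actuator, a different construction covers every smooth convex domain.
- For the unit box under a power budget $\|u\|<R$ with $1\le R\le\sqrt m$, and at least two spare actuators, the usable fraction of the capacity is exactly $1/R$.

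The proofs use several classical ideas: Burnside's bounded-trace argument, Beltrami's theorem on metrics with straight geodesics in its linear form (see [13]), and contraction in Hilbert's metric [14]. The threshold at two spare actuators parallels Kakutani's characterization of Euclidean norms in dimension three and above [15]. We close with an example computed from the data of the first simulation in [1].

## II. Problem Formulation and Demand-Affine Allocators

Consider a strict-feedback plant with $r$ outputs and $m>r$ inputs, whose last stage is

$$\dot x_n=f_n(\bar x_n)+B(\bar x_n)u. \tag{1}$$

The effectiveness $B$ takes values in the set $\mathcal F$ of $r\times m$ matrices of full row rank. We call $k\triangleq m-r$ the number of *spare actuators*. In [1], $r=1$ and $B=g^\top$.

**Assumption 1.** The admissible set $\mathcal U\subset\mathbb R^m$ and the demand set $\mathcal W$ are bounded, open and convex, and $0\in\mathcal W\subset\mathcal U$.

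This includes the intersection of a box with a convex envelope $\{\varphi<0\}$, as in [1]. Corners are allowed. The set $\mathcal W$ is the part of the capacity on which a mission may rely.

Under the backstepping law of [1], the error dynamics do not depend on how the effort is shared. They determine the plant state, and hence the matrix $B(t)$ and the effective input $v(t)=B(t)u(t)$. We state our results in terms of this pair.

**Definition 1 (Tasks).** A *$\mathcal W$-task* is a $C^1$ pair $(B,v)$ on $[0,\infty)$ with bounded derivative, such that $B(t)$ stays in a compact subset of $\mathcal F$ and $v(t)=B(t)u^*(t)$ for some $u^*(t)$ that stays in a compact subset of $\mathcal W$.

The realization and command of [1] are

$$\dot u=G(u)u_c-p_2u,\qquad u_c=B^\top\big(BG(u)B^\top\big)^{-1}\nu, \tag{2}$$

where $p_2>0$ and $\nu$ is the signal called $u_c^*$ there. The gain is

$$G=S_{\rm box}\big[p_{1,\perp}(-\varphi)^{\gamma_\perp}nn^\top+p_{1,\parallel}(I-nn^\top)\big], \tag{3}$$

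where $n=\nabla\varphi/\|\nabla\varphi\|$ and $S_{\rm box}>0$ is a product of channel factors. To obtain a bound that no redesign of this gain can avoid, we retain only the affine dependence on $\nu$.

**Definition 2 (Demand-affine allocator).** An *allocator* consists of an open operating set $\mathcal D$, with $\mathcal W\subset\mathcal D\subset\mathcal U$, and a law

$$\dot u=a(u,B)\nu+b(u,B),\qquad Ba(u,B)=I_r. \tag{4}$$

A *motion* of a task is a solution of (4) with $Bu\equiv v$. Differentiating this identity shows that the demanded rate must be

$$\nu=\dot v-\dot Bu-Bb(u,B). \tag{5}$$

**Assumption 2.** There is a finite set $Z\subset\mathcal D$ such that $a$ is $C^2$ and $b$ is $C^1$ on $(\mathcal D\setminus Z)\times\mathcal F$. The drift $b(\cdot,B)$ is bounded for each $B$. Moreover, $a(u,RB)=a(u,B)R^{-1}$ for every invertible $R$.

The last condition makes $a\nu$ independent of the coordinates chosen for $v$. Motions are taken in $\mathcal D\setminus Z$. The law (2)–(3) has $b=-p_2u$ and $a=a_G$, where

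$$a_G(u,B)\triangleq G(u)B^\top\big(BG(u)B^\top\big)^{-1}. \tag{6}$$

The factor $S_{\rm box}$ cancels in (6). Hence this law satisfies Assumption 2 whenever $\varphi$ is smooth and has at most one critical point, which we place in $Z$. Assumptions 1 and 2 are in force throughout.

**Problem 1 (Admissibility and Internal Stability).** Find an allocator with the following two properties.

- **(A) Admissibility:** no motion of a $\mathcal W$-task converges in finite time to a point of $\partial\mathcal D$.
- **(S) Internal stability:** whenever a $\mathcal W$-task and one of its motions have a common period, the Floquet multipliers of (4)–(5) along that motion, taken on $\ker B(0)$, lie in the closed unit disc.

Both requirements are deliberately weak. The allocators constructed below satisfy stronger versions of them.

**Remark 1.** The class (4) allows nonsymmetric gains, gains that depend on $B$, and arbitrary bounded restoring terms. It excludes additional states, nonlinear dependence on $\nu$, unbounded drift, and separate use of $\dot B$. For instance, a static selection $u=\sigma(B,v)$ has no internal dynamics, but generating it through a rate equation generally requires $\dot B$ and $\dot v$ separately. Note also that the allocator, like the gain (3), is chosen from the constraints alone. Our bound does not apply to an allocator tailored to one plant or to a limited task speed.

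## III. Capacity Bound and Allocator Design

For $\Sigma\succ0$ and $c\in\mathbb R^m$, write $\|x\|_E^2=x^\top\Sigma^{-1}x$ and define

$$E=\{u:\|u-c\|_E<1\},\qquad G_E(u)=\Sigma-(u-c)(u-c)^\top. \tag{7}$$

The matrix $G_E(u)$ is positive definite exactly when $u\in E$.

**Definition 3.** An allocator is *unstable at high frequency* if there are $\eta,\omega_0,K>0$ with the following property. For each $\omega\ge\omega_0$, some $\mathcal W$-task of period $1/\omega$ has a motion of that period with a Floquet multiplier of modulus at least $e^\eta$. These tasks satisfy $\|\dot B\|+\|\dot v\|\le K\omega$, and their compact sets in Definition 1 are independent of $\omega$.

In that case, linearized input perturbations grow at least like $e^{\eta\omega t}$ while tracking remains exact. We assume $k\ge2$ until the end of the proof of Theorem 1.

*Paths and transport.* The drift is negligible for fast tasks, so we first remove it. Let $\mathcal L_u$ be the set of $k$-dimensional subspaces $L$ such that $u+L$ meets $\mathcal W$. The condition $L\in\mathcal L_u$ is open in $(u,L)$.

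A *path* is a curve $(u(s),B(s))$ on a compact interval with $u\in\mathcal D\setminus Z$, $\ker B\in\mathcal L_u$ and $u'=a(u,B)\nu$. Here $B$ is continuous and piecewise smooth, and $\nu$ is piecewise smooth. The *transport* of the path is the map defined on $\ker B$ by

$$\delta'=(\partial_\delta a)\nu-aB'\delta, \tag{8}$$

where $\partial_\delta$ is the directional derivative in $u$. Since $Ba=I$ and $B\partial_\delta a=0$, we have $(B\delta)'=0$. Transport therefore maps the initial kernel isomorphically onto the final one. It is unchanged by reparametrization, and reversing the path inverts it.

By Assumption 2, replacing $(B,\nu)$ with $(R(s)B,R(s)\nu)$ changes neither $u$ nor the transport. We may thus regard paths as curves of pairs $(u,L)$ with $L=\ker B$. A *loop* is a closed curve of this kind.

*Pivots.* A *pivot* is a path with $\nu=0$, so that only $L$ moves. The set $\mathcal L_u$ is nonempty and connected. Indeed, it is the whole Grassmannian if $u\in\mathcal W$. Otherwise it is the image of $\{(x,L):x\in(\mathcal W-u)\cap L\}$, a bundle with connected base and connected fibers. Thus any two members of $\mathcal L_u$ are joined by a pivot.

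Because $k\ge2$, the same argument applies in $\mathbb R^m/\mathbb R\delta$ for each $\delta\ne0$. The members of $\mathcal L_u$ that contain $\delta$ therefore form a nonempty, connected, relatively open set of $k$-planes through $\delta$. Along a pivot within this set, $B\delta\equiv0$, so $B'\delta=0$ and (8) leaves $\delta$ fixed. This gives the following property.

**(P)** *Every vector $\delta$ lies in some member of $\mathcal L_u$. Any two such members are joined by a pivot whose transport fixes $\delta$.*

*Steering.* Call $u\in\mathcal D\setminus Z$ *regular* if the ranges of $a(u,B)$, for $\ker B\in\mathcal L_u$, span $\mathbb R^m$. At a regular point, choose $m$ fields $X_i=a(\cdot,B_i)\nu_i$, with $\ker B_i\in\mathcal L_u$, that are independent at $u$.

For small $\tau\in\mathbb R^m$, define a path $\gamma_\tau$ from $(u,L)$ as follows. For $i=1,\dots,m$ in turn, pivot along a fixed arc from $L$ to $\ker B_i$, follow $\tau_iX_i$ for unit time, and pivot back along the same arc. The endpoint and the transport are $C^1$ in $\tau$. At $\tau=0$, the transport is the identity and the endpoint has the invertible Jacobian $[X_1(u),\dots,X_m(u)]$. Hence these paths reach a neighborhood of $u$.

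Every point of $\mathcal W\setminus Z$ is regular. If all the ranges lay in one hyperplane, we could choose $\ker B$ inside that hyperplane, contradicting $\mathbb R^m=\ker B\oplus\operatorname{range}a$.

Fix $w_0\in\mathcal W\setminus Z$ and a $k$-plane $L_0$. Let $\Omega$ be the set of inputs joined to $w_0$ by a path. Since $\mathcal W\setminus Z$ is connected and paths are reversible, $\mathcal W\setminus Z\subset\Omega$. Let $H$ be the group of transports of loops at $(w_0,L_0)$.

**Lemma 1 (Expanding loops survive the drift).** *If some element of $H$ has spectral radius greater than one, then the allocator is unstable at high frequency.*

*Proof.* Represent the loop by matrices that start at $B_0$ and end at $RB_0$. Traversing it twice squares the transport and ends at $R^2B_0$. Since $\det R^2>0$, a pivot with constant kernel and identity transport returns to $B_0$. We may therefore assume that $B$ itself closes up.

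Append $\gamma_\tau$, and reparametrize so that $B$ and the resulting demand $\nu_\tau$ extend to smooth 1-periodic functions. Consider

$$u'=a(u,B)\nu_\tau+\varepsilon b(u,B),\qquad u(0)=w_0.$$

At $(\tau,\varepsilon)=(0,0)$, the endpoint $u(1)$ equals $w_0$ and has an invertible Jacobian in $\tau$. The implicit function theorem gives $\tau(\varepsilon)\to0$ for which the solution $u_\varepsilon$ is 1-periodic. Moreover, $u_\varepsilon\to u_0$ uniformly.

Put $v_\varepsilon=Bu_\varepsilon$ and $\omega=1/\varepsilon$. For small $\varepsilon>0$, the pairs $(u_\varepsilon,\ker B)$ stay in a fixed compact subset of the open set $\{(u,L):u\in\mathcal D\setminus Z,\ L\in\mathcal L_u\}$. Hence $(B(\omega t),v_\varepsilon(\omega t))$ is a $\mathcal W$-task with the uniform bounds of Definition 3, and $u_\varepsilon(\omega t)$ is one of its motions.

In the time $s=\omega t$, the linearization of (4)–(5) along this motion is

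$$\delta'=(\partial_\delta a)\nu_{\tau(\varepsilon)}-aB'\delta+\varepsilon(I-aB)\partial_\delta b.$$

Its coefficients converge uniformly to those of (8). Since $\gamma_0$ has identity transport, the monodromy converges to the expanding transport. Continuity of the spectral radius completes the proof. ∎

**Lemma 2 (An invariant metric).** *Suppose that no element of $H$ has spectral radius greater than one. Then $\Omega$ is open, and there is a $C^1$ field $M(u)\succ0$ on $\Omega$ such that transport preserves $\delta^\top M(u)\delta$. Moreover, $a(u,B)=a_{M^{-1}}(u,B)$ for $u\in\Omega$ and $\ker B\in\mathcal L_u$.*

*Proof.* *Irreducibility.* Let $V\subset L_0$ be an $H$-invariant subspace of dimension $j$. Pivots at $w_0$ carry $V$ to a well-defined $j$-dimensional subspace $V_L$ of every $k$-plane $L$. Put $C=\bigcup_LV_L$. By (P), $C\cap L=V_L$ for every $L$. Any two vectors lie in a common $k$-plane, so $C$ is a linear subspace.

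Let $d=\dim C$. As $L$ varies, $\dim(C\cap L)$ takes both values $\min\{d,k\}$ and $\max\{0,d+k-m\}$. These differ if $0<d<m$, whereas $\dim(C\cap L)=j$ for all $L$. Thus $j\in\{0,k\}$, and $H$ is irreducible.

*Boundedness.* We follow Burnside's argument. Let $\mathcal A$ be the real span of $H$, which is an algebra. Suppose that $X\in\mathcal A$ satisfies $\operatorname{tr}(YX)=0$ for all $Y\in\mathcal A$. Then all positive powers of each $YX$ are traceless, so $YX$ is nilpotent. If $X\delta\ne0$, irreducibility gives $Y\in\mathcal A$ with $YX\delta=\delta$, a contradiction. Hence $X=0$.

Consequently, for a basis $T_i\in H$ of $\mathcal A$, the numbers $\operatorname{tr}(T_iX)$ are linear coordinates on $\mathcal A$. For $X\in H$ they have modulus at most $k$. Thus $H$ is a bounded group, and averaging over its compact closure gives an invariant inner product on $L_0$.

*One quadratic form at each input.* Transport extends this inner product, independently of the path, to every $L\in\mathcal L_u$ with $u\in\Omega$. By (P), the squared length $F_u(\delta)$ is defined for all $\delta\in\mathbb R^m$ and does not depend on the plane containing $\delta$.

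Choose a basis $c_1,\dots,c_m$ of $\mathbb R^m$ in the open set $\mathcal W-u$. A $k$-plane containing $\delta$ and $c_i$ belongs to $\mathcal L_u$, so $t\mapsto F_u(\delta+tc_i)$ is a quadratic polynomial. Lagrange interpolation in each coordinate shows that $F_u$ is a polynomial. It is homogeneous of degree two and positive away from zero, so $F_u(\delta)=\delta^\top M(u)\delta$ with $M(u)\succ0$.

*Orthogonality.* Fix $0\ne\delta\in\ker B$ and $y\in\mathbb R^r$. Along the pivot $B-sy\delta^\top/\|\delta\|^2$, equation (8) gives $\delta'(0)=ay$. Preservation of length yields $\delta^\top May=0$. The range of $a$ is therefore that of $M^{-1}B^\top$. Together with $Ba=I$, this gives $a=a_{M^{-1}}$.

*Smoothness.* No nonzero vector lies in every member of the open set $\mathcal L_u$. Hence the ranges $M^{-1}L^\perp$ span $\mathbb R^m$, every point of $\Omega$ is regular, and $\Omega$ is open.

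Given $\delta$, choose $L\in\mathcal L_u$ containing it, and let $T_\tau$ be the transport of $\gamma_\tau$ from $(u,L)$. At the endpoint of $\gamma_\tau$, the squared length of $\delta$ is $F_u(T_\tau^{-1}\delta)$. This is $C^1$ in $\tau$, and $\tau$ is a $C^1$ function of the endpoint. Thus $M$ is $C^1$. ∎

**Lemma 3 (The weight is quadratic).** *In the setting of Lemma 2, $M(u)^{-1}$ is at each $u\in\Omega$ a positive multiple of*

$$G(u)=A+\beta u^\top+u\beta^\top+\kappa uu^\top, \tag{9}$$

*where $A=A^\top$, $\beta\in\mathbb R^m$ and $\kappa\in\mathbb R$ are constant.*

*Proof.* *Straight lines are geodesics.* Put $Q=M^{-1}$, and let $\Gamma$ be the Christoffel form of $M$, so that

$$2X^\top M\,\Gamma(\delta,\delta)=2X^\top(\partial_\delta M)\delta-\delta^\top(\partial_XM)\delta.$$

Fix $u\in\Omega$, $L=\ker B\in\mathcal L_u$, $\delta\in L$ and $g\in L^\perp$. Let $X=Q(u)g$, and follow the path with constant $B$ and constant $\nu=BX$. By Lemma 2, its vector field has the form $Q(\cdot)B^\top\lambda(\cdot)$ with $B^\top\lambda(u)=g$. Since $B\delta=0$, equation (8) gives

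$$\delta^\top M\delta'=\delta^\top M(\partial_\delta Q)g=-\delta^\top(\partial_\delta M)X.$$

Preservation of length now reads $\delta^\top(\partial_XM)\delta=2\delta^\top(\partial_\delta M)X$, that is, $g^\top\Gamma(\delta,\delta)=0$. Thus $\Gamma(\delta,\delta)\in L$.

This holds for a relatively open set of $k$-planes through $\delta$, whose intersection is $\mathbb R\delta$. Hence $\delta_j\Gamma^i(\delta,\delta)=\delta_i\Gamma^j(\delta,\delta)$ for all $i,j$. Divisibility of polynomials gives $\Gamma(\delta,\delta)=2(\psi^\top\delta)\delta$ for a continuous vector field $\psi$.

*Integration.* The rest is the linear form of Beltrami's theorem, which we include because $M$ is only known to be $C^1$. By polarization, the matrix of $\Gamma(e_l,\cdot)$ is $\Gamma_l=\psi_lI+e_l\psi^\top$. The identity $\partial_lQ=-\Gamma_lQ-Q\Gamma_l^\top$ gives $\partial_l\log\det Q=-2(m+1)\psi_l$. Therefore $G\triangleq(\det Q)^{-1/(m+1)}Q$ satisfies

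$$\partial_lG=e_l\mu^\top+\mu e_l^\top,\qquad\mu\triangleq-G\psi. \tag{10}$$

For $l\ne j$, compare the $(l,l)$ and $(l,j)$ entries of $\partial_j\partial_lG=\partial_l\partial_jG$ in the sense of distributions. This gives $\partial_j\mu_l=0$ and $\partial_j\mu_j=\partial_l\mu_l$. The common diagonal derivative $\kappa$ satisfies $\partial_j\kappa=\partial_l\partial_j\mu_l=0$. Since $\Omega$ is connected, $\kappa$ is constant and $\mu=\beta+\kappa u$. Integrating (10) gives (9). ∎

**Theorem 1.** *Let $k\ge2$, and consider an allocator that is not unstable at high frequency, for instance one that satisfies (S).*

*(i) On $(\mathcal W\setminus Z)\times\mathcal F$, we have $a=a_G$ for a weight of the form (9) that is positive definite on $\mathcal W\setminus Z$.*

*(ii) If the allocator satisfies (A), then there is an ellipsoid $E$ with $\mathcal W\subset E\subset\mathcal D\subset\mathcal U$, and the weight in (i) can be taken to be $G_E$.*

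*Proof.* Part (i) follows from Lemmas 1–3. For (ii), let $E$ be the component of $\{u\in\mathbb R^m:G(u)\succ0\}$ that contains $\Omega$.

*The set $\Omega$ equals $E\setminus Z$.* Suppose not. Since $E\setminus Z$ is open and connected, it contains a boundary point of $\Omega$. Take $z\in\Omega$ close to that point, and let $q$ be a point of $\partial\Omega$ nearest to $z$. Then $q\in E\setminus Z$, and the open ball $O$ with center $z$ and radius $\rho=\|q-z\|$ lies in $\Omega$.

Choose $L=\ker B\in\mathcal L_q$ that does not contain the nonzero vector $G(q)(q-z)$. Then there is $\nu_0$ with

$$(q-z)^\top a_G(q,B)\nu_0>0.$$

The map $a_G(\cdot,B)$ is smooth near $q$, and it agrees with $a(\cdot,B)$ at nearby points of $\Omega$.

If $q\in\mathcal D$, the two maps also agree at $q$. The backward integral curve of $a(\cdot,B)\nu_0$ from $q$ then enters $O$. This curve is a path, so $q\in\Omega$, which is impossible because $\Omega$ is open.

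If $q\in\partial\mathcal D$, hold $B$ constant and take $\dot v=N\nu_0$. On $O$ near $q$, equations (4)–(5) become

$$\dot u=Na_G\nu_0+(I-a_GB)b.$$

Since $b$ is bounded, for a sufficiently large fixed $N$ this field is bounded and gives $\frac{d}{dt}\|u-z\|\ge1$ there. Take points $q_j\in O$ tending to $q$. The backward solutions from these points exist on a common short interval $[-T,0]$, are uniformly Lipschitz, and satisfy $\|u(t)-z\|\le\rho+t$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The limit lies in $O$ for $t<0$, solves the equation there, and tends to $q$ as $t\to0$. Its effective input $v=Bu$ is affine in $t$. For small $T$ it stays in the open set $B\mathcal W$ on $[-T,0]$, so after a time shift it extends to a $\mathcal W$-task. This contradicts (A).

*The set $E$ is an ellipsoid.* We now have $E\subset\Omega\cup Z\subset\mathcal D$, so $E$ is bounded. Along the flow $\dot u=\mu(u)=\beta+\kappa u$, equation (10) gives $\dot G=2\mu\mu^\top\succeq0$. Hence this flow leaves $E$ forward invariant.

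Suppose that $\kappa\ge0$. If $\mu\not\equiv0$, some forward orbit in $E$ is unbounded. If $\mu\equiv0$, then $G$ is constant and $E=\mathbb R^m$. Both cases are impossible, so we may scale $G$ to make $\kappa=-1$.

Then $G=G_E$ with $c=\beta$ and $\Sigma=A+\beta\beta^\top$, and $\Sigma\succeq G(w_0)\succ0$. Finally, $\mathcal W$ is open and $\mathcal W\setminus Z\subset E$, so $\mathcal W\subset\operatorname{int}\overline E=E$. ∎

**Remark 2.** For $r=1$, the tasks of Lemma 1 come from second-order plants of the type studied in [1]. Take $\dot x_1=x_2$, $\dot x_2=f(x)+g(x)^\top u$ and $y_d=\sin2\pi\omega t$. At zero error, the state traverses an ellipse once per period. Prescribe $g=B^\top$ and $f=\ddot y_d-v$ on that ellipse, and extend both to the plane. The extension of $g$ can be bounded away from zero because $\mathbb R^m\setminus\{0\}$ is simply connected for $m\ge3$. These tasks need not satisfy the compatibility condition of [1]. Section IV gives an unstable task that does.

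We next show that the gain singled out by Theorem 1 succeeds, with the realization and command (2) unchanged.

**Theorem 2.** *Let $k\ge1$, and let $E$ be an ellipsoid with $\mathcal W\subset E\subset\mathcal U$. Use (2) with $G=G_E$ on $\mathcal D=E$. Put $s(u)=1-\|u-c\|_E^2$ and $\gamma=p_2(1-\|c\|_E)>0$. For every $\mathcal W$-task:*

*(i) every motion exists for all $t\ge0$ and stays in a compact subset of $E$, and $u_c$ has a bound independent of $u(0)$;*

*(ii) any two motions satisfy*

$$\|u(t)-\tilde u(t)\|_E\le\frac{\|u(0)-\tilde u(0)\|_E}{\sqrt{s(u(0))\,s(\tilde u(0))}}\;e^{-\gamma t}. \tag{11}$$

*In particular, (A) and (S) hold.*

*Proof.* *Command bound.* Since $Bu=v=Bu^*$,

$$BG_E(u)B^\top=B\Sigma B^\top-(v-Bc)(v-Bc)^\top=BG_E(u^*)B^\top.$$

The matrix inverted in (2) thus depends only on the task, and it is uniformly positive definite. The demand (5) is bounded on $E$, so $u_c$ is bounded.

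*Invariance.* Put $w=\Sigma^{-1/2}(u-c)$ and $o=-\Sigma^{-1/2}c$. Then $\|o\|=\|c\|_E<1$, and

$$\dot w=(I-ww^\top)\Sigma^{1/2}u_c-p_2(w-o).$$

For $s=1-\|w\|^2$, this gives $\dot s\ge-C_1s+2\gamma$, where $C_1=2p_2+2\sup\|\Sigma^{1/2}u_c\|$. Hence $s(t)\ge\min\{s(0),2\gamma/C_1\}$, which proves (i).

*Convergence.* For two motions, let $h=1-w^\top\tilde w$ and $\chi=h/\sqrt{s\tilde s}$. This is the hyperbolic cosine of their distance in the Klein model. From $2h=s+\tilde s+\|w-\tilde w\|^2$ and $h^2-s\tilde s\le\|w-\tilde w\|^2$, we obtain

$$\|w-\tilde w\|^2\le2(\chi-1)\le\chi^2-1\le\frac{\|w-\tilde w\|^2}{s\tilde s}. \tag{12}$$

We have $\nabla_w\log\chi=w/s-\tilde w/h$, and therefore

$$(I-ww^\top)\nabla_w\log\chi=(w-\tilde w)/h.$$

The command $u_c$ thus contributes $(u-\tilde u)^\top u_c/h$ to the derivative of $\log\chi$. This is zero because $u_c\in\operatorname{range}B^\top$ and $B(u-\tilde u)=0$. The same holds for $\tilde u_c$. With $q=1/s-1/h$ and $\tilde q=1/\tilde s-1/h$, the remaining terms are

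$$\frac{d}{dt}\log\chi=-p_2\big[q+\tilde q-o^\top(qw+\tilde q\tilde w)\big].$$

The arithmetic–geometric mean inequality gives $q+\tilde q\ge2(1-1/\chi)\ge0$. Direct expansion gives

$$(q+\tilde q)^2-\|qw+\tilde q\tilde w\|^2=\|w-\tilde w\|^2\Big(\frac1{s\tilde s}-\frac1{h^2}\Big)\ge0.$$

The bracket is therefore at least $2(1-\|o\|)(1-1/\chi)$, and so $\dot\chi\le-2\gamma(\chi-1)$. Together with (12), this yields (11). Letting $\tilde u(0)\to u(0)$ in (11) shows that the powers of every monodromy decay, which gives (S). ∎

With one spare actuator, property (P) is unavailable and the obstruction disappears. Let $\mathcal D$ be convex with smooth boundary. For $u\in\mathcal D$, the line $u+\ker B$ crosses $\partial\mathcal D$ transversally at two points $u_0,u_1$, with outward unit normals $n_0,n_1$. Let $a_i$ be the right inverse of $B$ whose range is $n_i^\perp$. Writing $u=(1-\theta)u_0+\theta u_1$, define

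$$a=(1-\theta)a_0+\theta a_1,\qquad b=-p_2u. \tag{13}$$

This law is smooth, is independent of the labeling of the endpoints, and satisfies Assumption 2. It can be implemented through any invertible gain $G$ by the command $u_c=G^{-1}a\nu$.

**Theorem 3.** *Let $k=1$, and let $\mathcal D$ be a convex domain with smooth boundary such that $\mathcal W\subset\mathcal D\subset\mathcal U$. Put $\underline\mu=\operatorname{dist}(0,\partial\mathcal D)/\operatorname{diam}\mathcal D$. Under (13), every motion of a $\mathcal W$-task exists for all time and stays in a compact subset of $\mathcal D$. Any two motions of the task approach each other exponentially at rate at least $2p_2\underline\mu$, and (A) and (S) hold.*

*Proof.* Put $d=u_1-u_0$, which spans $\ker B$. The endpoints stay on $\partial\mathcal D$ and satisfy $Bu_i=v$, so $\dot u_i=a_i(\dot v-\dot Bu_i)$. A motion satisfies $\dot u=a(\dot v-\dot Bu)-p_2(u-av)$. Subtracting $(1-\theta)\dot u_0+\theta\dot u_1$ gives

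$$\dot\theta\,d=\theta(1-\theta)(a_1-a_0)\dot Bd-p_2\big[(1-\theta)(u_0-a_0v)+\theta(u_1-a_1v)\big].$$

The three vectors on the right lie in $\ker B$. Write

$$(a_1-a_0)\dot Bd=\zeta d,\qquad u_0-a_0v=-\mu_0d,\qquad u_1-a_1v=\mu_1d.$$

The scalars $\zeta,\mu_0,\mu_1$ depend only on the task, and they are bounded by Definition 1. Multiplication by $n_i^\top$ shows that $\mu_i=n_i^\top u_i/|n_i^\top d|\ge\underline\mu$.

The Hilbert coordinate $\ell=\log(\theta/(1-\theta))$ then obeys

$$\dot\ell=\zeta+p_2\big[\mu_0(1+e^{-\ell})-\mu_1(1+e^\ell)\big].$$

The right side is bounded at $\ell=0$, and its derivative in $\ell$ is at most $-2p_2\underline\mu$. Hence $\ell$ stays bounded, and both finite and infinitesimal differences decay at the stated rate. ∎

Define the *usable fraction* $\alpha^*$ as the supremum of those $\alpha\in(0,1]$ for which Problem 1 is solvable with $\mathcal W=\alpha\,\mathcal U$.

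**Corollary 1 (Exact usable capacity).** *If $k=1$, then $\alpha^*=1$. If $k\ge2$, then Problem 1 is solvable if and only if some ellipsoid satisfies $\mathcal W\subset E\subset\mathcal U$. In that case:*

*(i) $\alpha^*=1$ if and only if $\mathcal U$ is an ellipsoid;*

*(ii) for $\mathcal U=(-1,1)^m\cap\{\|u\|<R\}$ with $1\le R\le\sqrt m$, we have $\alpha^*=1/R$;*

*(iii) the value $1/\sqrt m$, attained by symmetric boxes, is the smallest possible when $\mathcal U=-\mathcal U$.*

*Proof.* For $\alpha<1$, a smooth convex domain fits between $\alpha\,\mathcal U$ and $\mathcal U$, so Theorem 3 settles $k=1$. Theorems 1 and 2 give the criterion for $k\ge2$. Part (i) follows because a convex body that is a Hausdorff limit of ellipsoids is an ellipsoid.

For (ii), let $\alpha\,\mathcal U\subset E\subset\mathcal U$. Containment in the box gives $\Sigma_{ii}\le1$. For each sign vector $\sigma\in\{\pm1\}^m$, both points $\pm\alpha R\sigma/\sqrt m$ lie in $\overline E$. Comparing widths in the direction $\sigma$ gives $\sigma^\top\Sigma\sigma\ge\alpha^2R^2m$. Averaging over $\sigma$ yields $\alpha^2R^2m\le\operatorname{tr}\Sigma\le m$. The unit ball attains $\alpha=1/R$.

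The choice $R=\sqrt m$ gives the unit box, and rescaling the channels gives every symmetric box. Part (iii) then follows from John's theorem [16]: every origin-symmetric convex body contains a centered ellipsoid $E$ and is contained in $\sqrt m\,E$. ∎

The same results identify which of the gains (3) are internally stable for a power budget inside the box.

**Corollary 2.** *Let $r=1$ and $m\ge3$. Let $\varphi$ be smooth and convex with one critical point, let $\{\varphi\le0\}$ lie inside the open box, and take $\mathcal W=\mathcal D=\mathcal U=\{\varphi<0\}$. Then the law (2)–(3) satisfies (A). It is unstable at high frequency unless $\mathcal U$ is a ball. For $\varphi=\|u\|^2-R^2$, it satisfies (S) if and only if $\gamma_\perp=1$ and $p_{1,\parallel}=R^2p_{1,\perp}$.*

*Proof.* Suppose that a motion tends to $q\in\partial\mathcal U$ at a finite time $T$. The hyperplane $q+g(T)^\perp$ meets $\mathcal U$, so $g(T)$ is not parallel to $n(q)$. Thus $g^\top Gg$ has a positive limit, and the command is bounded near $T$. By [1, Theorem 1], a bounded command confines $u$ to a compact subset of $\mathcal U$. This contradiction proves (A).

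If the law is not unstable at high frequency, Theorem 1 gives $\mathcal U=E$ and shows that $G(u)g$ is parallel to $G_E(u)g$ for every $g$. The two matrices are therefore proportional, and by continuity they remain so on $\partial E$. There, the $m-1$ nonzero eigenvalues of (3) are equal. At the end of a principal axis, those of $G_E$ are the other $m-1$ eigenvalues of $\Sigma$. Since $m\ge3$, all eigenvalues of $\Sigma$ coincide.

For $\varphi=\|u\|^2-R^2$, we have $G_E=(-\varphi)nn^\top+R^2(I-nn^\top)$. Proportionality with (3) is exactly the stated tuning, and Theorem 2 shows that this tuning suffices. ∎

**Remark 3.** The loss of capacity comes from imposing (A) and (S) together. Property (A) alone is attainable for every $\alpha<1$ when $r=1$ and $m\ge3$: apply Corollary 2 to a smooth strictly convex envelope between $\alpha\,\mathcal U$ and $\mathcal U$. Property (S) alone is attained on all of $\mathcal U$ by (2) with $G=I$, for which $\frac{d}{dt}\|u-\tilde u\|^2=-2p_2\|u-\tilde u\|^2$.

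## IV. Numerical Example

The general obstruction uses fast tasks. For the gain (3), instability can already occur for a constant task that satisfies the compatibility condition of [1]. All values below follow from closed-form expressions.

We take the data of the first simulation in [1]. The envelope is

$$\varphi=u_1^2+2u_2^2+0.5(u_3-0.15)^2-2.56,$$

and the box is $(-1.7,1.8)\times(-2.1,2.3)\times(-1.6,1.9)$. The parameters are $p_{1,\perp}=p_{1,\parallel}=3$, $p_2=2$ and $\gamma_\perp=1$. Each channel factor is $1-u_i^2/\bar u_i^2$, where $\bar u_i$ is the limit on the side of $u_i$. We use the plant $\dot x_1=x_2$, $\dot x_2=0.15+u_3$ with reference $y_d\equiv0$. At zero error, $B=e_3^\top$, $v=-0.15$ and $\nu=-0.3$.

*Compatibility.* By [1, Lemma 3], all sufficiently small error levels are compatible if the zero-error command has norm uniformly below $\xi$ on the invariant set $\mathcal K_{\xi,0}$ of [1, Theorem 1]. Each channel interval of that set ends at the initial input or at a root of

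$$7.68\,\xi\,(1-u_i^2/\bar u_i^2)=2|u_i|.$$

Take $\xi=1/6$ and $u(0)\in[-0.6,0.6]^3$. Since $1.28(1-0.36/2.3^2)<1.2$, we have $\mathcal K_{\xi,0}\subset[-0.6,0.6]^3$. On this cube, $-\varphi>1.19$ and

$$S_{\rm box}\ge\Big(1-\frac{0.36}{1.7^2}\Big)\Big(1-\frac{0.36}{2.1^2}\Big)\Big(1-\frac{0.36}{1.6^2}\Big)>0.69.$$

Hence $G\succeq2.07I$, whichever unit vector is assigned to $n$ at the critical point of $\varphi$. The command norm is at most $0.3/2.07<1/6$, so compatibility holds.

*Internal dynamics.* The line $u_1=0$, $u_3=-0.15$ is invariant and avoids the critical point. On it, $\nabla\varphi=(0,4u_2,-0.3)$, and (2)–(3) reduce to

$$\dot u_2=u_2\,\frac{0.0927-32.36\,u_2^2}{0.22635+15.82\,u_2^2}.$$

The equilibrium $u_2=0$ is unstable, with exponent approximately $0.41$. Arbitrarily small perturbations of opposite signs lead to the two different limits $u_2\approx\pm0.0535$, while the tracking error stays identically zero. Thus the boundedness conclusion of [1, Theorem 2] cannot be strengthened to stability of the input under the same hypotheses.

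By contrast, the gain $G_E=2.56I-uu^\top$ of the ball of radius $1.6$ would not be admissible here, but the gain $G_E=I-uu^\top$ of the unit ball is. Indeed, the unit ball lies in the box, and on it $\varphi\le2+0.15+0.01125-2.56<0$. By Theorem 2, all motions of this task in the unit ball then converge to $(0,0,-0.15)$ at rate $p_2=2$.

## V. Conclusions

This paper determined the capacity that a smooth demand-affine allocator with bounded drift can use when it must be admissibility-preserving and internally stable for all feasible tasks. With two or more spare actuators, the usable sets are exactly those contained in an inscribed ellipsoid. On the demand set, the allocator must then be the weighted pseudoinverse of such an ellipsoid, and that choice gives exponential convergence without a compatibility condition. With one spare actuator, the loss can be made arbitrarily small.

The constants $\eta$ and $\omega_0$ of the instability depend on the allocator, and we do not know whether the growth rate, relative to the task speed, has a lower bound that is uniform over the class. A design that exceeds the ellipsoidal limit must restrict the tasks or leave the class (4) under Assumption 2, for example in one of the ways listed in Remark 1.

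## References

[1] S. Kumar, L. Gopikannan, S. R. Kumar, and A. Sinha, "Admissibility-preserving control for multi-input systems with joint capacity constraints," arXiv:2610.00533, 2026.

[2] S. Kumar, S. R. Kumar, and A. Sinha, "Admissibility-preserving control for strict-feedback nonlinear systems with asymmetric actuator constraints," arXiv:2608.15375, 2026.

[3] W. C. Durham, "Constrained control allocation," *J. Guid. Control Dyn.*, vol. 16, no. 4, pp. 717–725, 1993.

[4] L. Zaccarian, "Dynamic allocation for input redundant control systems," *Automatica*, vol. 45, no. 6, pp. 1431–1438, 2009.

[5] T. A. Johansen and T. I. Fossen, "Control allocation—A survey," *Automatica*, vol. 49, no. 5, pp. 1087–1103, 2013.

[6] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, pp. 245–250, 1983.

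[7] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, no. 11, pp. 1004–1009, 1988.

[8] A. Albu-Schäffer and A. Sachtler, "Redundancy resolution at position level," *IEEE Trans. Robot.*, 2023, arXiv:2202.09869.

[9] A. Franchi and M. Mizzoni, "Differential geometry of signed-quadratic actuation: Fiber structure, exact orthogonal foliations, and control allocation," arXiv:2604.01912, 2026.

[10] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, pp. 683–696, 1998.

[11] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, no. 6, pp. 3046–3053, 2017.

[12] A. Duvall and E. Sontag, "Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs," arXiv:2310.03241, 2023.

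[13] M. Eastwood and V. Matveev, "Metric connections in projective differential geometry," in *Symmetries and Overdetermined Systems of Partial Differential Equations*. Springer, 2008, pp. 339–350.

[14] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, pp. 219–227, 1957.

[15] S. Kakutani, "Some characterizations of Euclidean space," *Japan. J. Math.*, vol. 16, pp. 93–97, 1939.

[16] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948, pp. 187–204.
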